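# Monitoring Algorithmic Fairness in Constant Time with Near-Optimal Sample Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many fairness properties are arithmetic expressions in the transition probabilities of an unknown Markov chain. For expressions of size $n$, Henzinger, Karimi, Kueffner and Mallik gave a monitor with $O(n^42^{2n})$ registers and as many steps per observation, and left open its convergence speed under division. We give a monitor with $O(n)$ registers and $O(1)$ steps per observation. It is sound at all times simultaneously and has a convergence bound for every expression. It also competes with every other monitor on each individual chain. Suppose the relevant transitions have finite expected waiting times, and some sound monitor, of any computational power, reaches a given precision after $T$ observations. Then ours reaches it after $\tilde O(n^2)T$ observations plus a warm-up. No polynomial-time monitor can lower the exponent $2$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The same construction gives a polynomial-time Bayesian monitor with a convergence bound.

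## 1 Introduction

A fairness monitor reads the events produced by a deployed decision maker and reports an interval that, with high confidence, contains a measure of its bias. Henzinger, Karimi, Kueffner and Mallik [1] formalized this task for an unknown Markov chain and a *probabilistic specification expression* (PSE), which is an arithmetic expression in the transition probabilities.

Their main result is a frequentist monitor with $O(n^42^{2n})$ registers and update time for PSEs of size $n$. This drops to $O(n^2)$ if there is at most one division [1, Thms. 1–2]. They also give a Bayesian monitor of cost $O(n^22^n)$. They bound the convergence speed only for the frequentist monitor on division-free PSEs.

The exponential cost is easy to avoid if accuracy is disregarded, since interval arithmetic takes $O(n)$ steps [2]. We therefore ask how accurate an efficient monitor can be. We compare it with all sound monitors, including those that have unlimited computing power and are tuned to the chain that is actually running. The *overhead* is the factor by which it needs more observations to reach the same precision. The monitors of [1,2,3] have unbounded overhead, even for a fixed PSE.

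Our main contribution is one monitor with the following properties.

- It handles every PSE with $O(n)$ registers and $O(1)$ steps per observation.
- With probability $1-\delta$, all its outputs are correct.
- After a warm-up, its overhead is $\tilde O((1+b)^2n^2)$. Here $b\le n$ bounds the number of relevant transitions per state that are rare or impossible.
- In the long run, its error is $O(\sigma\sqrt{\log\log t/t})$ with an absolute constant, where $\sigma^2$ is the asymptotic variance of the maximum-likelihood estimate.

We also show that overhead $n^{2-\gamma}$, for any $\gamma>0$, is impossible in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for $b=0$. The notation $\tilde O$ hides powers of $\log n$, $\log(1/\delta)$ and $\log\log t$, where $t$ is the number of observations. The proofs are in the appendix.

### 1.1 Motivating Examples

**Squared demographic parity.** Let $v$ and $v'$ be the probabilities that applicants from two groups receive a loan, and let $\varphi=v\cdot v-2\cdot v\cdot v'+v'\cdot v'$. Suppose the bank is fair, with $v=v'\in(0,1)$. Interval arithmetic and the monitors of [1,3] output intervals of length $\Omega(t^{-1/2})$, so they need $\Omega(\varepsilon^{-2})$ observations for precision $\varepsilon$. Our monitor needs $\tilde O(\varepsilon^{-1})$. It exploits cancellations of every order without expanding the expression.

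**Disparate impact across regions.** A sum of ratios $v_1/v_1'+\dots+v_k/v_k'$ has many divisions and no a priori bound on its value. The convergence theorem of [1] does not cover it, whereas Theorem 3 below does.

### 1.2 Related Work

The closest work is [1] and its extension [3]. The extension keeps the construction and adds time-uniform soundness through the stitching method of Howard et al. [5], which we also use. Albarghouthi and Vinitsky [2] and Bastani et al. [4] propagate intervals along the syntax tree. Kueffner et al. [6] develop anytime-valid bounds for Markov decision processes. Sharper intervals for the individual variables do not remove the loss in our first example.

Another approach optimizes the expression over a confidence region [7]. For general PSEs this optimization is NP-hard. Bax and Ouimet [8] treat convex functions.

The Hellinger modulus of continuity is due to Donoho and Liu [9], and instance-wise benchmarks for confidence intervals appear in [10]. Compton and Valiant [11] study when such benchmarks are attainable in location estimation.

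Bounding a polynomial through random evaluations is a known idea in optimization [12] and identity testing [13]. We add an enclosure whose loss is governed by the sum of the individual degrees. We also give a parametrization of Markov chains that keeps this sum small, and a matching hardness result. We know of no earlier polynomial-time monitor with bounded overhead for all PSEs.

## 2 Preliminaries

We write $\log$ for the binary logarithm, $\|\cdot\|$ for the Euclidean norm and $|I|$ for the length of an interval. Square roots of vectors are taken entrywise.

### 2.1 Markov chains

A Markov chain has a finite state set $Q$, a transition matrix $M$ and an arbitrary initial state. Time $t$ is the moment after $t$ transitions. The *waiting time* of a set of edges is the expected number of steps until one of them is taken, maximized over starting states.

### 2.2 Randomized register monitors

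A monitor $\mathcal A$ has finitely many numerical registers, updates them after each observation, and outputs an interval $\mathcal A_t$ at time $t$. As in the analysis of [1], a register access, a random draw or an elementary numerical operation costs one step. Appendix A.6 shows that our monitors also run in polynomial time on a Turing machine.

## 3 Specifications and Problem Formulation

### 3.1 Probabilistic Specification Expressions

A PSE $\varphi$ is built with $+,-,\cdot$ from constants, variables $v_{ij}$ and reciprocals of monomials. Its value $\varphi(M)$ results from substituting $M_{ij}$ for $v_{ij}$. An edge is *inverted* if its variable occurs under a division, and $M$ is *admissible* if it is positive on the inverted edges.

We move all divisions to the leaves, which are then constants, $v_{ij}$ or $1/v_{ij}$. Let $n$ be the number of nodes of this tree, taken to be at least $2$. It is at most linear in the size as defined in [1].

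A state $i$ is *monitored* if some $v_{ij}$ occurs in $\varphi$. Its *outcomes* are the edges $(i,j)$ whose variables occur, together with one *residual* outcome consisting of its other edges, if there are any. There are at most $2n$ outcomes, and at most $n+1$ per state. We fix an order on the outcomes of each state.

We write $i(o)$ for the state of outcome $o$, $p_o$ for its probability, and $p_i$ for the distribution of outcomes at $i$. Since $\varphi(M)$ depends only on $p$, we also write $\varphi(p)$. The partial derivative $\partial_o\varphi$ is zero for residual outcomes.

### 3.2 The Monitoring Problem

Fix $\delta\in(0,1)$. A monitor is *sound* if $\Pr(\varphi(M)\in\mathcal A_t)\ge1-\delta$ for all admissible $M$ and all $t$. This is Problem 1 of [1]. We solve the stronger version from [3].

**Problem 1 (Frequentist monitor).** Design a *uniformly sound* monitor: for every admissible $M$,
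$$\Pr(\forall t:\ \varphi(M)\in\mathcal A_t)\ge1-\delta .$$

**Problem 2 (Bayesian monitor).** Given a prior on $M$, design a monitor with $\Pr(\varphi(M)\in\mathcal A_t\mid\vec x)\ge1-\delta$ for every $t$ and every path $\vec x$ with $t$ transitions.

Convergence, unlike soundness, requires the chain to visit the monitored states.

**Definition 1.** Let $H\ge1$ and $0\le b\le n$ be integers. Call an outcome *rare* if its waiting time exceeds $H$. A chain is *$(H,b)$-regular* if no inverted edge is rare, and every monitored state has at most $b$ rare outcomes and at least one that is not rare.

Every irreducible admissible chain is $(H,b)$-regular for some $H$, with $b$ the largest number of probability-zero outcomes of a state. Our monitors know neither $H$ nor $b$.

In a regular chain, each monitored state is reachable from every state. So there is a unique stationary distribution $\pi$, and it is positive on monitored states. Define
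$$\omega(r)=\sup\Big\{|\varphi(p')-\varphi(p)|:\ p'\text{ admissible},\ \sum_i\pi_i\big\|\sqrt{p'_i}-\sqrt{p_i}\big\|^2\le r^2\Big\},$$
$$\sigma^2=\sum_i\pi_i^{-1}\operatorname{Var}_{o\sim p_i}\big(\partial_o\varphi(p)\big).$$
Both sums range over the monitored states. Taylor expansion gives $\omega(r)=(2\sigma+o(1))r$ as $r\to0$.

## 4 Frequentist Monitoring

### 4.1 The Main Principle

**Coordinates.** We decompose each transition into binary choices along a shallow tree. The probabilities of these choices are free parameters, and the observations confine them to a small box. After clearing denominators, the error of our estimate is a polynomial $P$ in these parameters. Its individual degrees sum to $O(W)$, where $W=O(n(b+\log n))$.

**Random enclosure.** We cannot afford to maximize $|P|$ over the box. Instead, we evaluate $P$ on a few random complex circles. With high probability, the largest value found dominates $|P|$ at the unknown true point. It is also at most the maximum of $|P|$ on a *real* ball whose radius is $\tilde O(W)$ standard errors. Shrinking that ball to one standard error costs a factor $\tilde O(W^2)$ in observations.

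**Epochs.** We recompute the interval once per epoch, double the epoch length each time, and spread the work over the following epoch. To obtain the long-run rate, we also enclose $\varphi$ after subtracting an estimated linear part, as in classical one-step estimation.

### 4.2 Implementation of the Frequentist Monitor

Let $c=(c_o)$ be nonnegative counts. For a set $A$ of outcomes of one state, $c_A$ and $p_A$ denote sums over $A$. The total count of state $i$ is $c_i$.

**Algorithm 1: $\mathtt{Enclose}(\varphi,c,L)$, for an integer $L\ge1$.**

1. For $b=0,\dots,n$, put
$$W=n\big(b+\lceil\log(n+1)\rceil\big),\qquad R=2^{15}WL,\qquad K=(40WR)^2 .$$
Call $o$ *heavy* if $c_o\ge K$, and *light* otherwise. Select the least $b$ for which all inverted edges are heavy and every monitored state has a heavy outcome and at most $b$ light ones. If there is none, return $\mathbb R$.

2. For each monitored state, cut its ordered outcomes into intervals containing one heavy outcome each. Join these intervals, in order, by a balanced binary tree. Within each interval, split off the light outcomes one at a time from the ends. For an internal node $u$, let $d_u$ be the number of leaves of $\varphi$ whose variable belongs to $u$.

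3. For each internal node $u$, let $u^-$ be a child of smallest count. Introduce a variable $z_u$ and put
$$y_u=\frac{\lfloor\sqrt{c_{u^-}}\rfloor+z_u}{\lceil\sqrt{c_u}\rceil}.$$
Give weight $y_u^2$ to the branch to $u^-$, and $1-y_u^2$ to the other branch. Let $p_v(z)$ be the product of the weights from the root to node $v$.

4. Let $D(z)$ be the product of $p_o(z)$ over the leaves $1/v_o$ of $\varphi$. Define
$$P(z)=\big(\varphi(p(z))-\varphi(p(0))\big)\frac{D(z)}{D(0)},\qquad F(\zeta)=P\big((\rho_u\zeta_u)_u\big),\qquad \rho_u=\Big\lceil80\sqrt{WL/d_u}\Big\rceil .$$

5. Draw, one after another, $L$ independent vectors $Z$ whose entries are independent complex Gaussians of density $e^{-|\zeta|^2}/\pi$. Let $G$ be the maximum of $|\mathrm{Re}\,F(wZ)|+|\mathrm{Im}\,F(wZ)|$ over these vectors and over
$$w\in\Gamma=\Big\{\pm\frac{4W+\mathrm il}{4W-\mathrm il}:\ l\in\mathbb Z,\ |l|\le4W\Big\}.$$
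Return $[\varphi(p(0))-G,\ \varphi(p(0))+G]$.

**Algorithm 2: $\mathtt{EpochMonitor}(\varphi,\delta)$.**

The initial output is $\mathbb R$. Epoch $s\ge1$ consists of $\ell_s=2^sn^2$ transitions, and $L_s=\lceil\log(100n^4s^3/\delta)\rceil$. Two banks of counters alternate between epochs. Let $c$ be the outcome counts of epoch $s$, and write $\ell=\ell_s$ and $L=L_s$. Spread the following work over epoch $s+1$.

1. Compute $I_s=\mathtt{Enclose}(\varphi,c,L)$.

2. If no scores $(g,\eta)$ were prepared for epoch $s$ (see Step 3), put $J_s=\mathbb R$. Otherwise form the PSEs
$$\varphi^\pm=\varphi-\sum_o\frac{c_{i(o)}}{\ell}\,(g_o\mp\eta g_o^2)\,v_o ,$$
where a residual $v_o$ stands for one minus the other variables of its state. These PSEs have $O(n)$ nodes. With $\bar g=\sum_oc_og_o/\ell$, put
$$J_s=\Big[\min\mathtt{Enclose}(\varphi^-,c,L)+\bar g-\frac L{\eta\ell},\ \ \max\mathtt{Enclose}(\varphi^+,c,L)+\bar g+\frac L{\eta\ell}\Big].$$

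3. Prepare scores for epoch $s+2$. With $\hat p_o=c_o/c_{i(o)}$, put
$$g_o=\frac{\ell}{c_{i(o)}}\Big(\partial_o\varphi(\hat p)-\mathbb E_{o'\sim\hat p_{i(o)}}\partial_{o'}\varphi(\hat p)\Big),\quad \hat\sigma^2=\sum_o\frac{c_og_o^2}\ell,\quad \eta=\frac1{\hat\sigma}\sqrt{\frac{L_{s+2}}{\ell_{s+2}}}.$$
Discard them if they are undefined or if $\eta\max_o|g_o|>1$.

4. Reset $c$. At the end of epoch $s+1$, intersect the output with $I_s\cap J_s$.

Let $\mathcal A$ denote this monitor. Its guarantees are as follows.

**Theorem 1 (Correctness).** For every PSE, $\mathcal A$ solves Problem 1.

**Theorem 2 (Computational resources).** The monitor $\mathcal A$ uses $O(n)$ registers and, in the worst case, $O(1)$ steps per observation.

For a sufficiently large absolute constant $C$ and $t\ge2$, put
$$\lambda(t)=C\,n^2(b+\log n)^2\,\log^2\!\Big(\frac{n\log t}{\delta}\Big).$$

**Theorem 3 (Convergence speed).** Let the chain be $(H,b)$-regular.

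(a) With probability at least $1-\delta$, for all $t$ with $t\ge\lambda(t)^2H$,
$$|\mathcal A_t|\le\omega\Big(\sqrt{\lambda(t)/t}\Big).$$

(b) Almost surely, $\limsup_{t\to\infty}|\mathcal A_t|\sqrt{t/\log\log t}\le20\sigma$.

### 4.3 Optimality

**Theorem 4 (Overhead).** Let $\delta\le1/10$, and let the chain be $(H,b)$-regular. Suppose some sound monitor $\mathcal B$ satisfies $\Pr(|\mathcal B_T|\le\varepsilon)\ge1/2$ on this chain. Then
$$\omega\Big(\frac1{20\sqrt{T+H}}\Big)\le\varepsilon .$$
Consequently, with probability at least $1-\delta$, we have $|\mathcal A_t|\le\varepsilon$ whenever
$$t\ge400\,\lambda(t)\,T+2\lambda(t)^2H .$$

The first inequality shows that every sound monitor has median length $\Omega(\sigma/\sqrt t)$ for large $t$. So Theorem 3(b) loses only an absolute constant and the factor $\sqrt{\log\log t}$. The next theorem shows that the factor $n^2$ in Theorem 4 is needed, whatever polynomial warm-up is allowed.

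**Theorem 5 (Hardness).** Fix $\delta=1/10$ and constants $\gamma>0$ and $a\ge1$. Suppose a randomized polynomial-time algorithm maps a division-free PSE with rational constants and a path to an interval, and has both of the following properties.

1. It is sound.
2. On every $(H,0)$-regular chain on which some uniformly sound monitor $\mathcal B$ has $\Pr(|\mathcal B_T|\le\varepsilon)\ge9/10$, its own output has length at most $\varepsilon$ with probability at least $1/2$ at each time $t\ge a(n^{2-\gamma}T+n^aH)$.

Then $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 5 Bayesian Monitoring

As in [1], the initial state is fixed and the prior is a matrix beta distribution: the rows of $M$ are independent Dirichlet vectors with parameters $\theta_{ij}\ge1$. Let $\theta_o$ be the total parameter of outcome $o$, and let $\Theta=\sum_o\theta_o$.

The Bayesian monitor maintains $\bar c_o=c_o+\theta_o$, where $c$ now counts the whole path. After each observation it outputs $\mathtt{Enclose}(\varphi,\bar c,L)$ with $L=\lceil\log(5n^3/\delta)\rceil$.

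**Theorem 6 (Correctness, resources and convergence).** This monitor solves Problem 2 with $O(n)$ registers and $O(n^3\log(n/\delta))$ steps per observation. If the path comes from an $(H,b)$-regular chain and $t\ge\lambda(t)^2H$, then with probability at least $1-\delta$ its output at time $t$ has length at most
$$\omega\Big(\sqrt{(\lambda(t)+C\Theta)/t}\Big).$$

Standard posterior sampling also avoids the exponential cost of [1]: the range of $O(1/\delta)$ samples is a valid output. Theorem 6 has logarithmic dependence on $1/\delta$, and it gives a convergence bound of the kind left open in [1].

## 6 Conclusion

Every PSE can be monitored with linearly many registers, constant update time and polynomial overhead. When $b$ is at most polylogarithmic, the overhead is $\tilde O(n^2)$, and its exponent is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For unrestricted $b$, the best exponent lies between $2$ and $4$ under the same assumption, and we have not determined it.

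The results are theoretical. The constants and the warm-up are large, and on short traces the earlier monitors can be more precise. One can run an earlier monitor alongside ours, give each the error probability $\delta/2$, and intersect their outputs.

## References

1. T. A. Henzinger, M. Karimi, K. Kueffner, K. Mallik. Monitoring algorithmic fairness. CAV 2023. arXiv:2305.15979.
2. A. Albarghouthi, S. Vinitsky. Fairness-aware programming. FAT* 2019.
3. T. A. Henzinger, M. Karimi, K. Kueffner, K. Mallik. Monitoring of static fairness. arXiv:2507.03048.
4. O. Bastani, X. Zhang, A. Solar-Lezama. Probabilistic verification of fairness properties via concentration. OOPSLA 2019.
5. S. Howard, A. Ramdas, J. McAuliffe, J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. Ann. Statist., 2021.
6. K. Kueffner, T. Meggendorfer, M. Weininger, P. Wienhöft. Anytime-valid data-driven verification for MDPs. arXiv:2606.25797.
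7. R. Calinescu et al. Formal verification with confidence intervals to establish quality of service properties of software systems. IEEE Trans. Reliab., 2016.
8. E. Bax, F. Ouimet. Non-asymptotic approximations for Pearson's chi-square statistic and its application to confidence intervals for strictly convex functions of the probability weights of discrete distributions. arXiv:2309.01882.
9. D. Donoho, R. Liu. Geometrizing rates of convergence, II. Ann. Statist., 1991.
10. T. Cai, M. Low, Y. Xia. Adaptive confidence intervals for regression functions under shape constraints. Ann. Statist., 2013.
11. S. Compton, G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
12. A. Barvinok. Integration and optimization of multivariate polynomials by restriction onto a random subspace. arXiv:math/0502298.
13. M. Forbes, A. Shpilka. A PSPACE construction of a hitting set for the closure of small algebraic circuits. STOC 2018.
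14. Q. I. Rahman, G. Schmeisser. *Analytic Theory of Polynomials.* Oxford, 2002.
15. G. Pólya. Beitrag zur Verallgemeinerung des Verzerrungssatzes auf mehrfach zusammenhängende Gebiete. Sitzungsber. Preuss. Akad. Wiss., 1928.
16. S. Janson. *Gaussian Hilbert Spaces.* Cambridge, 1997.
17. L. Dümbgen. New goodness-of-fit tests and their application to nonparametric confidence sets. Ann. Statist., 1998.

## A Appendices

### A.1 Technical Preliminaries

Let $\mathrm{kl}$ be the Bernoulli relative entropy, in nats. It satisfies $(\sqrt x-\sqrt q)^2\le\mathrm{kl}(x,q)=\mathrm{kl}(1-x,1-q)$. We use the following known facts.

- **(F1)** (Bernstein, V. A. Markov [14].) A polynomial $f$ of degree at most $d$ satisfies $\max_{|w|=1}|f'|\le d\max_{|w|=1}|f|$. If $f$ is real, then $|f^{(j)}(0)|\le d^j\max_{[-1,1]}|f|$.
- **(F2)** (Pólya [15].) If $f$ is monic of degree $j\ge1$, then $\{\xi\in\mathbb C:|f(\xi)|\le r^j\}$ has area at most $\pi r^2$.
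- **(F3)** (Hypercontractivity [16, Ch. 5].) A complex-valued polynomial $f$ of degree at most $j$ in independent real Gaussians satisfies $\|f\|_{L^q}\le(q-1)^{j/2}\|f\|_{L^2}$ for $q\ge2$.
- **(F4)** (Chernoff's bound with Ville's inequality.) If $\hat q_k$ is the mean of the first $k$ terms of an i.i.d. Bernoulli($q$) sequence, then $\Pr(\exists k\ge r:\mathrm{kl}(\hat q_k,q)>L/r)\le2e^{-L}$.
- **(F5)** (Dümbgen [17].) If $q\sim\mathrm{Beta}(x,y)$, then $\Pr\big((x+y)\,\mathrm{kl}(\tfrac x{x+y},q)>L\big)\le2e^{-L}$.

### A.2 Analysis of Enclose

Call $c$ *$L$-accurate for $p$* if the following holds. For all adjacent intervals $A,B$ of outcomes of one state, in either order, with $c_{A\cup B}>0$, we have $p_{A\cup B}>0$ and
$$\Big|\sqrt{c_A}-\sqrt{c_{A\cup B}\,p_A/p_{A\cup B}}\Big|\le\sqrt{2L}.$$
There are at most $(2n)^3/6\le2n^3$ unordered pairs $\{A,B\}$.

Suppose Step 1 succeeds. Every tree node is an interval. Every internal node contains a heavy outcome, so it has count at least $K$. The trees have depth at most $W/n$. Hence
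$$d_u\ge1,\qquad\sum_ud_u\le W,$$
and there are at most $n$ internal nodes.

Evaluate $\varphi$ as a numerator–denominator pair without cancelling. The denominator is $D$, and both components have degree at most one in the variable at each leaf. Also, $p_o(z)$ has degree $2$ in $z_u$ if $o\in u$, and degree $0$ otherwise. Thus $P$ is a real polynomial with $P(0)=0$, of degree at most $2d_u$ in $z_u$ and total degree at most $2W$. It can be evaluated at any complex point in $O(n)$ steps. Lemma 1 shows that $D(0)\neq0$.

**Lemma 1.** Let $z,z'$ be real vectors of norm at most $R$. Then $p(z)$ is an admissible family of distributions, $D(0)>0$, $D(z)/D(0)\in[1/2,2]$, and
$$\sum_ic_i\big\|\sqrt{p_i(z)}-\sqrt{p_i(z')}\big\|^2\le3\|z-z'\|^2 .$$

*Proof.* Put $\hat y_u=\sqrt{c_{u^-}/c_u}\le1/\sqrt2$ and $\nu=2R/\sqrt K=1/(20W)$. Accounting for rounding,
$$|y_u-\hat y_u|\le(|z_u|+2)/\sqrt{c_u}\le2R/\sqrt{c_u}\le\nu .$$
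So $|y_u|\le0.76$, and all weights lie in $[0,1]$.

Consider a branch from $u$ to a child $v$ with $c_v\ge K$. Its weight is within a factor $1\pm3\nu$ of $c_v/c_u$. For $v=u^-$, this follows from $|y_u/\hat y_u-1|\le2R/\sqrt{c_v}\le\nu$. For the other child, the relative error is at most $2\nu(\sqrt2+\nu)\le3\nu$.

A product of at most $W$ such factors lies in $[0.85,1.17]$. Inverted edges are heavy, so this proves admissibility and the claims on $D$. It also gives $p_u(z)\le1.17\,c_u/c_i$ for each internal node $u$ of state $i$.

Let $h_u$ be the distance between the vectors $(|y_u|,\sqrt{1-y_u^2})$ at $z$ and at $z'$. Since $|y_u|\le0.76$, we have $h_u^2\le2.4(z_u-z'_u)^2/c_u$. Writing $r_v=\sqrt{p_v(z)p_v(z')}$, we have $r_uh_u^2=2r_u-2\sum_{v\text{ child of }u}r_v$. Summing over the tree of state $i$ telescopes to
$$\big\|\sqrt{p_i(z)}-\sqrt{p_i(z')}\big\|^2=\sum_ur_uh_u^2\le\frac{1.17\cdot2.4}{c_i}\sum_u(z_u-z_u')^2 .\qquad\square$$

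Let $\hat p_o=c_o/c_{i(o)}$. Let $U(c)$ be the set of admissible $p'$ with $\sum_ic_i\|\sqrt{p'_i}-\sqrt{\hat p_i}\|^2\le12R^2$, and let $\Omega=\sup_{U(c)}\varphi-\inf_{U(c)}\varphi$.

**Lemma 2.** Fix an input on which Step 1 succeeds.

(a) If $c$ is $L$-accurate for $p$, then $p\in U(c)$, and the output contains $\varphi(p)$ with probability at least $1-e^{-L}$.

(b) The output has length at most $\Omega/2$ with probability at least $1-e^{-L}$.

*Proof.* We have $\hat p=p(\hat x)$ for a vector with $|\hat x_u|\le2$. By Lemma 1, $p(z)\in U(c)$ for every real $z$ with $\|z\|\le R$. Write $F=\sum_{j\ge1}F_j$ in homogeneous components.

(a) The two children of a node are adjacent intervals. Put
$$x_u=\lceil\sqrt{c_u}\rceil\sqrt{p_{u^-}/p_u}-\lfloor\sqrt{c_{u^-}}\rfloor .$$
Then $p=p(x)$, and accuracy gives $|x_u|\le2\sqrt{2L}+2\le5\sqrt L$. So $\|x\|\le R$ and $p\in U(c)$. The vector $\tilde x=(x_u/\rho_u)_u$ satisfies $F(\tilde x)=P(x)$ and
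$$\|\tilde x\|^2\le\sum_u\frac{25L\,d_u}{6400\,WL}\le\frac1{256}.$$

If $P(x)=0$, there is nothing to prove. Otherwise choose $j\ge1$ with $|F_j(\tilde x)|\ge2^{-j}|P(x)|$, and put $\mathbf e=\tilde x/\|\tilde x\|$. By homogeneity, $|F_j(\mathbf e)|\ge8^j|P(x)|$.

Decompose $Z=\xi\mathbf e+Z'$ orthogonally. The scalar $\xi$ is independent of $Z'$ and has density at most $1/\pi$. Given $Z'$, the polynomial $\xi\mapsto F_j(\xi\mathbf e+Z')$ has degree $j$ and leading coefficient $F_j(\mathbf e)$. By (F2) with $r=1/2$, with probability at least $3/4$,
$$|F_j(Z)|\ge2^{-j}|F_j(\mathbf e)|\ge4|P(x)| .$$

Cauchy's estimate gives $\max_{|w|=1}|F(wZ)|\ge|F_j(Z)|$. Every point of the unit circle is within arc length $1/(4W)$ of $\Gamma$. By (F1), the maximum over $\Gamma$ is therefore at least half the maximum over the circle. So, except with probability $4^{-L}$,
$$G\ge2|P(x)|\ge|\varphi(p)-\varphi(p(0))|,$$
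where the last step uses Lemma 1.

(b) Assume $\Omega<\infty$. By Lemma 1, $|P|\le2\Omega$ on the real ball of radius $R$. Let $\alpha$ be a multi-index of order $j$. Its support has at most $j$ elements, so the cube of half-side $R/\sqrt j$ on that support lies in the ball. Applying (F1) in one variable at a time gives
$$|\partial^\alpha P(0)|\le2\Omega\prod_u\big(2d_u\sqrt j/R\big)^{\alpha_u}.$$

The monomials $Z^\alpha$ are orthogonal, with $\mathbb E|Z^\alpha|^2=\alpha!$. Also $\rho_u\le81\sqrt{WL/d_u}$. The multinomial theorem and $j^j/j!\le e^j$ now give
$$\mathbb E|F_j(Z)|^2=\sum_{|\alpha|=j}\frac{\rho^{2\alpha}|\partial^\alpha P(0)|^2}{\alpha!}\le4\Omega^2\Big(\frac{162^2WLj}{R^2}\Big)^j\sum_{|\alpha|=j}\frac{d^\alpha}{\alpha!}\le4\Omega^2\Big(\frac{268\,W\sqrt L}R\Big)^{2j}.$$

Apply (F3) with $q=3L$, and then Markov's inequality. Except with probability $e^{-3Lj}$,
$$|F_j(Z)|\le2\Omega\big(268\sqrt3\,e\,WL/R\big)^j\le2\Omega\cdot17^{-j}.$$
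This holds for all $j$ and all $L$ draws, except with probability $2Le^{-3L}\le e^{-L}/2$. In that case $|F(wZ)|\le\Omega/8$ for $|w|=1$, and so $2G\le2\sqrt2\,\Omega/8\le\Omega/2$. $\square$

The probabilities in Lemma 2 concern only the draws in Step 5. The lemma therefore also applies to the data-dependent PSEs $\varphi^\pm$, which have the same outcomes as $\varphi$.

### A.3 Frequentist Monitor: Detailed Proofs

**Lemma 3.** The counts of epoch $s$ are $L_s$-accurate for $p$, except with probability $12n^4s\,e^{-L_s}$.

*Proof.* Sets of probability zero are almost surely never observed. Fix adjacent intervals $A,B$ with $p_{A\cup B}>0$, and put $q=p_A/p_{A\cup B}$. Generate each transition from their state by first deciding whether it lies in $A\cup B$. If it does, use the next bit of an i.i.d. Bernoulli($q$) sequence to choose between $A$ and $B$.

Apply (F4) for each power of two $r\le\ell_s$. There are at most $s+2\log n+1\le3sn$ of them. Outside the exceptional events, $k\,\mathrm{kl}(\hat q_k,q)\le2L_s$ for all $1\le k\le\ell_s$. This includes the random value $k=c_{A\cup B}$ when it is positive, and gives accuracy for both $A$ and $B$. Finally, sum over the at most $2n^3$ pairs. $\square$

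**Lemma 4.** In a regular chain, let $E$ be a set of edges leaving one state, with waiting time at most $H$ and stationary frequency $\mu$. Let $S_t$ count its occurrences in $t$ steps, and put $\kappa=1/1000$. Then $\mu\ge1/H$, and from every starting state,
$$|\mathbb ES_t-\mu t|\le\mu H\quad(t\ge0),\qquad\Pr(S_t<\kappa\mu t)\le e^{-\kappa t/H}\quad(t\ge2H).$$

*Proof.* Let $h(x)\le H$ be the expected time to take $E$ from $x$. Let $f(x)$ be the probability of taking it in one step, and let $\bar h$ be the mean of $h$ at the endpoint of a transition conditioned to lie in $E$. Then
$$h=1+Mh-\bar hf .$$
Averaging under $\pi$ gives $\mu\bar h=1$. Summing along the path $X_0,X_1,\dots$ gives $\bar h\,\mathbb ES_t=t+\mathbb Eh(X_t)-h(X_0)$. This proves the first two claims.

In particular, $\mu H\le\mathbb ES_{2H}\le3\mu H$ from every state. By the Markov property,
$$\mathbb ES_{2H}^2\le(1+6\mu H)\,\mathbb ES_{2H}\le7\mu H\,\mathbb ES_{2H}.$$
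The Paley–Zygmund inequality gives $\Pr(S_{2H}\ge\mu H/2)\ge1/28$.

There are $k\ge t/(4H)$ disjoint blocks of length $2H$, and this bound holds for each block conditionally on the past. By Chernoff's bound, at least $k/56$ blocks succeed, except with probability $e^{-k/224}$. The last claim follows. $\square$

**Proof of Theorem 1.** Consider an epoch for which scores were prepared. They are fixed before it starts. Put $m_i=\mathbb E_{o\sim p_i}g_o$ and $w_i=\mathbb E_{o\sim p_i}g_o^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, both processes
$$\exp\Big(\pm\eta\Big(\sum_oc_og_o-\sum_ic_im_i\Big)-\eta^2\sum_ic_iw_i\Big)$$
are supermartingales as the counts accumulate. By Markov's inequality, except with probability $2e^{-L}$,
$$\varphi^-(p)+\bar g-\frac L{\eta\ell}\le\varphi(p)\le\varphi^+(p)+\bar g+\frac L{\eta\ell}.$$

Combine this with Lemma 3, and with Lemma 2(a) for the at most three calls to $\mathtt{Enclose}$. In every epoch,
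$$\Pr(\varphi(p)\notin I_s\cap J_s)\le(12n^4s+5)e^{-L_s}\le\delta/(5s^2).$$
These probabilities sum to less than $\delta$. $\square$

**Proof of Theorem 2.** The counters, trees, at most three score vectors, one Gaussian vector and the evaluation workspace occupy $O(n)$ registers.

Apart from Step 5 of $\mathtt{Enclose}$, the work for epoch $s$ takes $O(n^2)=O(\ell_s)$ steps. Step 5 takes $O(nWL)$ steps. It is reached only if some count is at least $K$, in which case $nWL\le K\le\ell_s$. A constant number of steps per observation therefore completes the work within epoch $s+1$. $\square$

**Proof of Theorem 3.** (a) Let $R_s,K_s$ be the parameters in Step 1 for $L_s$ and the $b$ of the theorem. Call epoch $s$ *long* if $\kappa\ell_s/H\ge K_s$.

Consider a long epoch. Apply Lemma 4 to each outcome that is not rare, and to the set of all edges leaving each monitored state. Except with probability $3ne^{-L_s}$, these outcomes have count at least $K_s$, and $c_i\ge\kappa\pi_i\ell_s$ for all monitored $i$. Step 1 then succeeds, with $R\le R_s$.

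Suppose also that the counts are accurate and that the conclusion of Lemma 2(b) holds. Then $p\in U(c)$, so every $p'\in U(c)$ satisfies
$$\sum_i\pi_i\big\|\sqrt{p_i'}-\sqrt{p_i}\big\|^2\le\frac{48R_s^2}{\kappa\ell_s}.\tag{1}$$
Hence $|I_s|\le\Omega/2\le\omega\big(\sqrt{48R_s^2/(\kappa\ell_s)}\big)$. The total failure probability over long epochs is at most $\sum_s(12n^4s+3n+1)e^{-L_s}\le\delta$.

Let $t\ge\lambda(t)^2H$, and let $s$ be the latest epoch whose interval has been incorporated at time $t$. It exists, and $t/8\le\ell_s\le t$. For large $C$, we have $384R_s^2/\kappa\le\lambda(t)$ and $8K_s/\kappa\le\lambda(t)^2$. So $s$ is long, and (a) follows.

(b) Here implied constants may depend on the instance and on the run. The failure probabilities in Lemmas 2 and 3 are summable over epochs, so almost surely only finitely many failures occur.

By the law of the iterated logarithm for finite Markov chains, the empirical frequencies of epoch $s$ are within $O(\sqrt{L/\ell})$ of their limits. Thus Step 1 eventually succeeds in every call, with $R=O(L)$. As in (1), every $p'\in U(c)$ then satisfies $|\sqrt{p'_o}-\sqrt{p_o}|=O(L/\sqrt\ell)$.

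If $\sigma=0$, then $\partial_o\varphi(p)$ is constant on the support of each $p_i$. Off the supports, $p'_o=O(L^2/\ell)$. Taylor expansion gives $|I_s|=O(L^2/\ell)$, which suffices.

If $\sigma>0$, the $g_o$ converge, $\hat\sigma\to\sigma$, and scores are eventually always prepared. Along directions that preserve row sums, the derivative of $\varphi^\pm$ at $p$ is $O(\sqrt{L/\ell})$. The second derivatives are those of $\varphi$, which are bounded near $p$. By Lemma 2, the two enclosures contain $\varphi^\pm(p)$ and have length $O(L^2/\ell)$. Therefore
$$|J_s|\le2\eta\sum_i\frac{c_iw_i}\ell+\frac{2L}{\eta\ell}+O(L^2/\ell)=(4\sigma+o(1))\sqrt{L/\ell}.$$
Finally, $L=(3+o(1))\log\log t$, $\ell\ge t/8$, and $4\sqrt{24}<20$. $\square$

### A.4 Optimality: Detailed Proofs

**Proof of Theorem 4.** We use Le Cam's two-point argument. Let $p'$ be admissible, put $h_i=\|\sqrt{p_i'}-\sqrt{p_i}\|$, and suppose $\sum_i\pi_ih_i^2\le1/(400(T+H))$.

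Extend $p'$ to a matrix $M'$. Keep the unmonitored rows of $M$, with $h_i=0$ for them. Divide each residual outcome in the same proportions as $M$ does, or arbitrarily if $M$ gives it probability zero. Then $\|\sqrt{M_i'}-\sqrt{M_i}\|=h_i$ for every row.

All expectations below are under $M$. By Lemma 4,
$$\chi:=\mathbb E\sum_{k<T}h_{X_k}^2\le1/400 .$$
Let $Y_k=1-\sqrt{M'_{X_kX_{k+1}}/M_{X_kX_{k+1}}}$. Given the past, $Y_k$ has mean $h_{X_k}^2/2$ and second moment at most $h_{X_k}^2$. So $\mathbb E\sum Y_k^2\le\chi$ and $\mathbb E|\sum Y_k|\le\chi/2+\sqrt\chi$.

The likelihood ratio $\Lambda=\prod_{k<T}(1-Y_k)^2$ satisfies
$$(1-\Lambda)_+\le2\Big|\sum Y_k\Big|+4\sum Y_k^2 .$$
This is trivial if $\sum Y_k^2>1/4$. Otherwise it follows from $1-\Lambda\le-\ln\Lambda$ and from $-\ln(1-y)\le y+y^2$ for $|y|\le1/2$. The two path distributions therefore have total variation distance $\mathbb E(1-\Lambda)_+\le2\sqrt\chi+5\chi<1/8$.

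Under $M$, the interval $\mathcal B_T$ thus contains both $\varphi(p)$ and $\varphi(p')$ with probability at least $1-2\delta-1/8>1/2$. This event intersects $\{|\mathcal B_T|\le\varepsilon\}$, so $|\varphi(p')-\varphi(p)|\le\varepsilon$. This proves the first claim.

Since $\lambda(t)\ge400$, the condition on $t$ implies both $t\ge400\lambda(t)(T+H)$ and $t\ge\lambda(t)^2H$. Theorem 3(a) gives the second claim. $\square$

**Proof of Theorem 5.** We may assume that $\gamma\le1$ is rational and $a$ is an integer. Take a 3-CNF formula, padded to have $m$ variables and $m$ clauses, where $m$ is a large power of two. Put $d=m^{\lceil6/\gamma\rceil}+1$, which is odd, and let $\tau$ be the Chebyshev polynomial of degree $d$. Then $|\tau|\le1$ on $[-1,1]$, and $\tau$ takes both values $\pm1$ on the two points $\pm\sin(\pi/2d)$.

*The expression.* The states are $0,\dots,m$. For $i\ge1$ put $\xi_i=\beta^{-1}\cdot(v_{i0}-1/2)$, with $\beta$ chosen below. Give the two literals of variable $i$ the values $(1\pm\tau(\xi_i))/2$, and define
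$$\varphi=\Big(\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }l\text{ of the clause}}(1-l)\Big)\Big)^m .$$
By Horner's rule, this is a division-free PSE with $n=\Theta(m^2d)$ nodes. Set $\beta=n^{-a}$ and $\varepsilon=(7/8)^m$. All constants have polynomial bit length.

*The chains.* For $\xi\in[-1,1]^m$, let $M^\xi$ move from state $i$ to $0$ with probability $1/2+\beta\xi_i$, where $\xi_0=0$. Otherwise it moves to a uniform state in $\{1,\dots,m\}$. All chains start at $0$. Under $M^0$, each outcome occurs with probability at least $1/(4m)$ in any two steps. So $M^0$ is $(H,0)$-regular with $H=8m$.

Put $r=\lceil2\beta^{-2}\ln(40m)\rceil$ and $T=16mr$. The reduction simulates $M^0$ for $t=\lceil a(n^{2-\gamma}T+n^aH)\rceil$ steps, runs the assumed algorithm, and checks whether its interval contains $1$. This takes time polynomial in $m$.

*Unsatisfiable formulas.* For $\xi\in[-1,1]^m$, round each $\tau(\xi_i)$ to its sign. Some clause is false, so all its literals have value at most $1/2$, and its factor is at most $7/8$. Hence $\varphi\in[0,\varepsilon]$ on the whole cube.

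Let $\mathcal B$ estimate each $v_{i0}$ from the first $r$ transitions out of $i$. If all estimates are available and within $\beta/2$ of $1/2$, it outputs $[0,\varepsilon]$. Otherwise it outputs $\mathbb R$. On any chain, it errs only if an estimate is off by more than $\beta/2$. By Hoeffding's inequality this has probability at most $1/20$, so $\mathcal B$ is uniformly sound.

Under $M^0$, Chernoff's bound shows that all estimates are available by time $T$ with probability at least $19/20$. So $\Pr(|\mathcal B_T|\le\varepsilon)\ge9/10$. With probability at least $1/2-1/10$, the assumed algorithm therefore returns an interval of length at most $\varepsilon$ containing $\varphi(M^0)\le\varepsilon$. Thus it excludes $1$ with probability at least $2/5$.

*Satisfiable formulas.* There is a vector $\xi$ with $|\xi_i|\le\pi/(2d)$ and $\varphi(M^\xi)=1$. The relative entropy between the length-$t$ paths of $M^0$ and $M^\xi$ is
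$$O(t\beta^2/d^2)=O(n^{2-\gamma}m\log m/d^2)=O(m^5d^{-\gamma}\log m)=o(1).$$
By soundness on $M^\xi$ and Pinsker's inequality, the algorithm excludes $1$ under $M^0$ with probability at most $1/10+o(1)$.

Repeating the experiment decides satisfiability with bounded error. $\square$

### A.5 Bayesian Monitor: Detailed Proof

**Proof of Theorem 6.** Given any path, $p_i$ has a Dirichlet distribution with parameters $(\bar c_o)_{i(o)=i}$. Thus $p_A/p_{A\cup B}\sim\mathrm{Beta}(\bar c_A,\bar c_B)$. By (F5), $\bar c$ is $L$-accurate for $p$, except with posterior probability $4n^3e^{-2L}$. By Lemma 2(a), the total error probability is at most $5n^3e^{-L}\le\delta$.

One call uses $O(n)$ registers and $O(n^2+nWL)=O(n^3L)$ steps.

Now fix a regular chain and $t\ge\lambda(t)^2H$. As in Theorem 3(a), except with probability $(3n+1)e^{-L}\le\delta/2$, three things hold: Step 1 selects a value at most $b$, we have $\bar c_i\ge\kappa\pi_it$, and the output has length at most $\Omega/2$.

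Apply (F4), for each power of two $r\le t$, to the indicator of each outcome among the transitions from its state. Except with probability $\delta/2$, all outcomes satisfy $|\sqrt{c_o}-\sqrt{c_{i(o)}p_o}|\le\sqrt{2L'}$, where $L'=O(\log(n\log t/\delta))$.

Adding the prior changes this difference by at most $\sqrt{\theta_o}+\sqrt{\theta_{i(o)}p_o}$, where $\theta_i$ is the total parameter of state $i$. Squaring and summing gives
$$\sum_o\Big(\sqrt{\bar c_o}-\sqrt{\bar c_{i(o)}p_o}\Big)^2\le12nL'+6\Theta .$$
By the triangle inequality, every $p'\in U(\bar c)$ satisfies
$$\sum_i\pi_i\big\|\sqrt{p_i'}-\sqrt{p_i}\big\|^2\le\frac{24R^2+24nL'+12\Theta}{\kappa t}\le\frac{\lambda(t)+C\Theta}t .$$
Hence $\Omega/2$ is at most the claimed bound. $\square$

### A.6 Finite Precision

Assume the inputs are rational. Replace each real Gaussian coordinate by a rational random variable whose distribution function is uniformly within $\Delta$ of the Gaussian one. Numerical inversion samples such a variable in time polynomial in $\log(1/\Delta)$.

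Each event used in Lemma 2 compares $|F_j(Z)|^2$ with a fixed number, for some $j\le2W$. On each axis-parallel real line, it is a union of $O(W)$ intervals. Replacing the at most $2n$ coordinates one at a time therefore changes its probability by $O(nW\Delta)$.

Take $\Delta$ to be a sufficiently small constant times $e^{-L}/(nW^2L)$. The failure probability per draw in Lemma 2(a) stays below $1/e$, and the total failure probability in Lemma 2(b) stays below $e^{-L}$. So Lemma 2 still holds.

The parameter $\eta$ may be replaced by a rational approximation of relative error $o(1)$ before the test in Step 3 of Algorithm 2. This does not affect the proofs. All remaining quantities come from integer roots, rounded logarithms and rational formulas of polynomial size, and so have polynomial bit length. Our frequentist monitor thus belongs to the class of polynomial-time algorithms considered in Theorem 5.
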